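# The Accelerated S-Algorithm without Transitivity: Algebraic Rigidity of Lipschitz Coordinate Affine Graphs of Finite Codimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** Janngam and Wattanataweekul studied an inertial S-algorithm for $G$-nonexpansive mappings on coordinate affine graphs that are transitive. We ask what such graphs look like without transitivity, and whether the algorithm still converges. We assume that the neighbourhoods are closed, have finite codimension, and depend on the vertex in a locally Lipschitz way. We prove that every connected component is then a piece of a real algebraic cylinder and that its path metric induces the norm topology. In finite dimension, a connected graph of this kind is real-analytic and algebraic. Under the same assumptions, every $G$-nonexpansive mapping is continuous and satisfies the demiclosedness principle on each component, and the algorithm converges weakly under the usual conditions on the mappings, parameters and starting points. Convergence can fail if either the Lipschitz condition or finite codimension is omitted.

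**Keywords:** algebraicity; automatic continuity; coordinate affine; demiclosedness; $G$-nonexpansive; totally geodesic distribution

## 1. Introduction

Let $H$ be a real Hilbert space and let $G$ be a directed graph with vertex set $H$ that contains all loops. A mapping $T:H\to H$ is *$G$-nonexpansive* if it sends edges to edges and
$$\|Tx-Ty\|\le\|x-y\|\quad\text{for all }(x,y)\in E(G).$$
We write $F(T)$ for its set of fixed points.

Fixed point theory on spaces with a graph goes back to Jachymski [1]. Since nothing is assumed about non-adjacent pairs, passing to a limit requires some condition on the graph. Tiammee et al. [2] used convexity of $E(G)$ and Property G, which asks that a weakly convergent sequence have a subsequence adjacent to its limit. To accommodate inertial steps, Janngam and Wattanataweekul [3,4] used *coordinate affine* graphs, whose in-neighbourhoods and out-neighbourhoods are affine subspaces. Their convergence theorem [4, Theorem 1] also assumes transitivity. Such a graph is a partition into affine subspaces, on each of which $T$ is nonexpansive in the ordinary sense. In particular, the only connected graph covered is the complete graph.

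This leads to the following question. *What do the components of a non-transitive coordinate affine graph look like, and does the algorithm of [4] converge on them?*

Geometrically, these graphs are totally geodesic, possibly non-integrable, distributions; see [5]. On spheres, those of codimension one were classified by Hangan and Lutz [6] and by Schmidt et al. [7, Theorem 2.6]: they come from skew-symmetric forms. Example 3 below shows that this description fails in higher codimension. Algebraicity is known in related settings with more structure, namely for singular Riemannian foliations of spheres with closed leaves [8] and for horizontally polynomial functions on Carnot groups [9]. Over finite fields, relations with linear sections are called transverse sets. They need not be bilinear [10], but dense ones contain large bilinear varieties [11].

We answer the question for graphs whose neighbourhoods are closed, of finite codimension, and locally Lipschitz in the vertex. The components turn out to be algebraic, although no differentiability is assumed (Theorem 1). This rigidity replaces transitivity in the convergence theorem (Theorem 3).

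Propagating derivatives along chains of subvarieties is an idea from the algebraicity theorems of Webster [12] and Baouendi et al. [13] in CR geometry. Travelling to a point of maximal rank and back is familiar from orbit theory [14]. To work with Lipschitz data, we use a compactness argument for rational functions that avoids any loss of derivatives.

Section 2 contains definitions and lemmas. The structure theorem is proved in Section 3 and applied to fixed points in Section 4. Section 5 gives an example and two counterexamples, and Section 6 concludes.

## 2. Preliminaries

Write $x\sim y$ for $(x,y)\in E(G)$, and put $N(x)=\{y:x\sim y\}$.

**Definition 1** ([3,4]). The graph $G$ is *coordinate affine* if $\{y:x\sim y\}$ and $\{y:y\sim x\}$ are affine subspaces for every $x\in H$.

**Lemma 1.** *Let $G$ be coordinate affine and let $x\sim y$ with $x\ne y$. Then $w\sim z$ for all $w,z$ on the line $\ell$ through $x$ and $y$. In particular, $G$ is symmetric.*

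**Proof.** From $x\sim x$ and $x\sim y$ we get $x\sim z$ for all $z\in\ell$. If $z\in\ell\setminus\{x\}$, then $x\sim z$ and $z\sim z$ give $w\sim z$ for all $w\in\ell$. Thus the affine subspace $N(w)$ contains $\ell\setminus\{x\}$, and hence contains $\ell$. $\square$

On a connected component $O$ of such a graph, let $d_G(x,y)$ be the infimum of $\sum_j\|x_j-x_{j-1}\|$ over all paths $x=x_0\sim\dots\sim x_k=y$. Then $d_G(x,y)\ge\|x-y\|$, with equality on edges. By Lemma 1, the metric space $(O,d_G)$ is path connected. Every $G$-nonexpansive mapping $T$ satisfies
$$\|Tx-Ty\|\le d_G(x,y),\qquad x,y\in O.\tag{1}$$

**Definition 2.** A coordinate affine graph is *Lipschitz* if every subspace $D(x)=N(x)-x$ is closed and the orthogonal projection $P(x)$ onto $D(x)$ is a locally Lipschitz function of $x$ in the operator norm. The codimension of $D(x)$ is then independent of $x$ and is called the *codimension* of $G$.

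**Example 1.** In $\mathbb R^3$, let $N(x)=x+\mathbb R(\cos|x_3|,\sin|x_3|,0)$. This graph is Lipschitz and transitive, but $P$ is not differentiable everywhere.

**Example 2.** Let $\omega\neq0$ be a skew-symmetric bilinear form of norm at most $1$ on a Hilbert space $U$. On $U\oplus\mathbb R$, put $(u,t)\sim(u',t')$ if $t'-t=\omega(u,u')$. This Heisenberg graph is Lipschitz of codimension one. It is connected, because a path lying over $0,u,u',0$ changes $t$ by $\omega(u,u')$. It is not complete, and hence not transitive.

Choose $a,b\in U=N(0)$ with $\omega(a,b)\ne0$ and $\|b\|=1$. The mapping
$$Tx=\big(d_G(x,a)-d_G(0,a)\big)b$$
is $G$-nonexpansive and fixes $0$. A path from $a$ to $a+sb$ with first coordinates $a+c_j$ satisfies $s\,\omega(a,b)=-\sum_j\omega(c_{j-1},c_j-c_{j-1})$. Therefore
$$\|T(a+sb)-Ta\|=d_G(a+sb,a)\ge|s\,\omega(a,b)|^{1/2}.$$
Thus $T$ is not even Lipschitz on $N(0)$. The sequence $a+b/n$ shows that Property G fails as well.

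A function on a subset of a finite-dimensional space is *regular of degree at most $d$* if it is a quotient of two polynomials of degree at most $d$ whose denominator has no zero on that set. A map is regular if its coordinates are. We use the following standard facts.

**Lemma 2** (see [15, Sections 2.8 and 3.3]). *Let $g:\Omega\to\mathbb R^b$ be regular on a nonempty convex open set, and let $e$ be the maximal rank of its derivative.*

*(i) The real Zariski closure $\mathcal V$ of $g(\Omega)$ is irreducible of dimension $e$. Its proper algebraic subsets have smaller dimension.*

*(ii) On a dense open subset of $\Omega$, the map $g$ has rank $e$ and its values are nonsingular points of $\mathcal V$. Near such points, $\mathcal V$ is an analytic submanifold of dimension $e$.*

**Lemma 3.** *A vector space of regular functions of degree at most $d$ on $\Omega\subset\mathbb R^a$ is finite-dimensional.*

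**Proof.** If its dimension is at least $k$, then evaluation at suitable points $t_1,\dots,t_k$ maps it onto $\mathbb R^k$. Hence the smooth map $(f_1,f_2)\mapsto(f_1(t_i)/f_2(t_i))_i$, defined on an open set of pairs of polynomials of degree at most $d$, is onto. Sard's theorem gives $k\le2\binom{a+d}{d}$. $\square$

**Lemma 4** (Opial [16]; see [4, Lemma 4]). *Let $\emptyset\ne\Lambda\subset H$. Suppose that $\lim_n\|x_n-p\|$ exists for each $p\in\Lambda$ and that all weak cluster points of $\{x_n\}$ lie in $\Lambda$. Then $\{x_n\}$ converges weakly to a point of $\Lambda$.*

As in [4], a sequence $\{T_n\}$ satisfies the *NST-condition (I) with $T$* if $\|u_n-T_nu_n\|\to0$ implies $\|u_n-Tu_n\|\to0$ for every bounded sequence $\{u_n\}$.

## 3. Main Results

Throughout this section, $G$ is a Lipschitz coordinate affine graph of finite codimension $m$.

We first set up coordinates at a given vertex. Translate it to $0$ and write $H=U\oplus Z$, where $U=D(0)$ and $Z=U^\perp$ has dimension $m$. For $x$ near $0$,
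$$D(x)=\{(v,A(x)v):v\in U\},\qquad A(x)=(I-P(0))P(x)\big(P(0)P(x)|_U\big)^{-1}.$$
Choose $L,\varepsilon>0$ such that $A$ is $L$-Lipschitz for $\|x\|<4\varepsilon$ and $L\varepsilon\le1/4$. Since $A(0)=0$, we have $\|A\|\le1$ on this ball.

For $v\in U$, put $\varphi_v(x)=x+(v,A(x)v)$. For a finite sequence $\gamma=(v_1,\dots,v_k)$ in $U$, put
$$\varphi_\gamma=\varphi_{v_k}\circ\dots\circ\varphi_{v_1},\qquad|\gamma|=\sum_j\|v_j\|,\qquad\bar\gamma=(-v_k,\dots,-v_1).$$
If $\|x\|,\|x'\|,|\gamma|<\varepsilon$, then all intermediate points have norm less than $3\varepsilon$. Symmetry of $G$ gives $\varphi_{\bar\gamma}(\varphi_\gamma(x))=x$. Moreover,
$$\|\varphi_\gamma(x)-\varphi_\gamma(x')-(x-x')\|\le\big(e^{L|\gamma|}-1\big)\|x-x'\|\le\tfrac13\|x-x'\|.\tag{2}$$
For $\|x\|<\varepsilon$ and $0<\delta\le\varepsilon$, we also have
$$\{y:d_G(x,y)<\delta\}\subset\{\varphi_\gamma(x):|\gamma|<\delta\}\subset\{y:d_G(x,y)<2\delta\}.\tag{3}$$

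The key fact is that the endpoint of a short path is a rational function of its steps.

**Proposition 1.** *Let $U_0\subset U$ be a finite-dimensional subspace and let $\Omega_k=\{\gamma\in U_0^k:|\gamma|<\varepsilon\}$. For $\|x\|<\varepsilon$, the maps*
$$\gamma\mapsto\varphi_\gamma(x),\qquad\gamma\mapsto A(\varphi_\gamma(x))|_{U_0}$$
*are regular on $\Omega_k$, with degrees bounded in terms of $k$, $m$ and $\dim U_0$ only.*

**Proof.** Fix a translate $\mathcal A$ of $U_0\oplus Z$. It is preserved by $\varphi_v$ for $v\in U_0$. Let $X=\{x\in\mathcal A:\|x\|<\varepsilon\}$ and $A_0=A(\cdot)|_{U_0}$. Derivatives and null sets below are taken in $\mathcal A$.

*Step 1: Tame families.* Call a family of functions on $\Omega_k$ *tame* if it is uniformly bounded and there are $d$ and $c>0$ such that each member has the form $f_1/f_2$, where $f_1,f_2$ are polynomials of degree at most $d$ and $c\le f_2\le1$ on $\Omega_k$. A family of matrices is tame if its entries are. The following operations preserve tameness, with new degrees depending only on the old ones:

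(a) taking sums and products, and taking reciprocals of functions uniformly bounded away from zero;

(b) multiplying members by arbitrary constants, provided the resulting family is uniformly bounded;

(c) adjoining pointwise limits of sequences.

For (c), note that $f_1$ and $f_2$ are uniformly bounded on an open set, so their coefficients are bounded. This also shows that every sequence in a tame family has a pointwise convergent subsequence.

*Step 2: A formula along an edge.* Suppose that $A_0$ has derivative $K$ at $y=\varphi_\gamma(x)$, where $x\in X$. Let $y'=\varphi_w(y)$ with $(\gamma,w)\in\Omega_{k+1}$. For $h\in U_0$, put $\xi=(h,A_0(y')h)$.

Since $y\in N(y')$, we have $y+s\xi\in N(y')$, and therefore $y'\in N(y+s\xi)$. For small $s$, this says that
$$A_0(y+s\xi)(w-sh)=A_0(y)w-sA_0(y')h.$$
Differentiation at $s=0$ gives $K[\xi]w-A_0(y)h=-A_0(y')h$. Define $B\zeta=K[(0,\zeta)]w$ for $\zeta\in Z$, and $Ch=K[(h,0)]w$. Then $\|B\|\le L\|w\|\le1/4$ and
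$$A_0(y')=(I+B)^{-1}\big(A_0(y)-C\big).\tag{4}$$

*Step 3: Induction.* We show that the two maps in the statement form tame families on $\Omega_k$ as $x$ ranges over $X$. For $k=0$, they are bounded constants. Assume the assertion for $k$. Then $\varphi_{(\gamma,w)}(x)=\varphi_\gamma(x)+(w,A_0(\varphi_\gamma(x))w)$ is tame on $\Omega_{k+1}$.

Let $\Gamma$ be a countable dense subset of $\Omega_k$. Call $x\in X$ *good* if, for every $\gamma\in\Gamma$, the map $\varphi_\gamma$ is differentiable at $x$ and $A_0$ is differentiable at $\varphi_\gamma(x)$. By (2), each $\varphi_\gamma$ is bi-Lipschitz, so preimages of null sets are null. Rademacher's theorem shows that almost every $x$ is good.

The difference quotients in $x$ of $\varphi_\gamma(x)$ and $A_0(\varphi_\gamma(x))$ are uniformly bounded, by (2). By (a) and (b), they form tame families of functions of $\gamma$. Taking subsequential limits in each coordinate direction, we obtain tame families of matrices $J_x(\gamma)$ and $J'_x(\gamma)$, indexed by the good points. For $\gamma\in\Gamma$, these are the derivatives at $x$ of $\varphi_\gamma$ and $A_0\circ\varphi_\gamma$.

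By (2) and continuity, $\|J_x-I\|\le1/3$ on $\Omega_k$. Hence $K_x=J'_xJ_x^{-1}$ is tame, by Cramer's rule. For $\gamma\in\Gamma$, the chain rule shows that $K_x(\gamma)$ is the derivative of $A_0$ at $\varphi_\gamma(x)$. In particular, $\|K_x\|\le L$ on $\Gamma$, and hence on $\Omega_k$.

Insert $K=K_x(\gamma)$ in the right side of (4). Since $\|B\|\le1/4$, the result is a tame family of functions of $(\gamma,w)\in\Omega_{k+1}$. It equals $A_0(\varphi_{(\gamma,w)}(x))$ when $\gamma\in\Gamma$, and hence everywhere by continuity. Finally, the good points are dense in $X$, so (c) extends the assertion to all $x\in X$. $\square$

**Lemma 5.** *Let $f$ be a polynomial in finitely many continuous linear functionals on $H$. If $f$ vanishes on a $d_G$-ball of a component $O$, then it vanishes on $O$.*

**Proof.** Let $S$ be the $d_G$-interior of the zero set of $f$ in $O$. Since $(O,d_G)$ is connected, it suffices to show that $S$ is closed. Use coordinates at a point $0$ of its closure, and choose $x\in S$ with $d_G(0,x)<\varepsilon/2$.

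For all $U_0$ and $k$, the function $\gamma\mapsto f(\varphi_\gamma(x))$ is analytic on the convex set $\Omega_k$, by Proposition 1. It vanishes near $\gamma=0$, and hence identically. By (3), $f$ vanishes on the $d_G$-ball of radius $\varepsilon$ about $x$. Thus $0\in S$. $\square$

We can now describe the components.

**Theorem 1.** *Let $G$ be a Lipschitz coordinate affine graph of finite codimension on $H$, and let $O$ be a connected component.*

*(i) There are a finite-dimensional subspace $H_0$ and an irreducible real algebraic set $\mathcal V\subset H_0$ such that $O\subset\mathcal V+H_0^\perp$, and $O$ contains a neighbourhood in $\mathcal V+H_0^\perp$ of a nonsingular point of $\mathcal V$.*

*(ii) The metric $d_G$ induces the norm topology on $O$.*

*(iii) If $\dim H<\infty$, then $O$ is an embedded real-analytic submanifold. Near each of its points, it has a regular parametrization $\Theta$ for which $P\circ\Theta$ is also regular.*

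**Proof.** Use coordinates at an arbitrary point of $O$.

*Step 1: Closed polygons.* Let $\mathcal L$ be the set of finite sequences $\gamma$ in $U$ with sum zero and $|\gamma|<\varepsilon/2$. For $\gamma\in\mathcal L$, write
$$\varphi_\gamma(0)=(0,\zeta(\gamma)),\qquad a(\gamma)=A(0,\zeta(\gamma)).$$
A *cell* is a set $\mathcal L\cap U_0^k$ with $\dim U_0<\infty$. It is a convex open neighbourhood of zero in the space of zero-sum sequences in $U_0^k$. After padding sequences with zeros, any two cells lie in a third.

Apply Proposition 1 to $U_0+\mathbb Ru$. It shows that $\zeta$ and $a(\cdot)u$ are regular on each cell, with degrees bounded independently of $u\in U$.

Choose a cell $\mathcal C$ on which the maximal rank $r\le m$ of $\zeta$ is as large as possible. Let $U'\subset U$ be finite-dimensional. Since
$$\|a(\gamma)-a(\gamma')\|\le L\|\zeta(\gamma)-\zeta(\gamma')\|,$$
the map $(\zeta,a|_{U'})$ has the same rank as $\zeta$ at every point of every cell. By Lemma 2, its images of $\mathcal C$ and of any larger cell have irreducible Zariski closures of the same dimension $r$. These closures therefore coincide. We have proved:

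$(*)$ *Every polynomial relation between $\zeta(\gamma)$ and $a(\gamma)|_{U'}$ that holds on $\mathcal C$ holds on $\mathcal L$.*

*Step 2: The algebraic set.* Put
$$U_\infty=\{u\in U:a(\gamma)u=0\text{ for all }\gamma\in\mathcal C\}.$$
This subspace is closed. It has finite codimension, by Lemma 3 applied to the coordinates of the functions $a(\cdot)u$ on $\mathcal C$. By $(*)$, the operator $a(\gamma)$ vanishes on $U_\infty$ for every $\gamma\in\mathcal L$.

Let $U_1=U\cap U_\infty^\perp$ and $H_0=U_1\oplus Z$, so that $H_0^\perp=U_\infty$. Define
$$\Psi(u,\gamma)=\big(u,\zeta(\gamma)+a(\gamma)u\big),\qquad u\in U,\ \gamma\in\mathcal L.$$
Then $\Psi(u,\gamma)=\varphi_{(\gamma,u)}(0)$ for $\|u\|<\varepsilon/2$, and
$$\Psi(u+u',\gamma)=\Psi(u,\gamma)+u',\qquad u'\in U_\infty.\tag{5}$$
Let $\mathcal V\subset H_0$ be the Zariski closure of $\Psi(U_1\times\mathcal C)$, which is irreducible by Lemma 2. Applying $(*)$ for each fixed $u\in U_1$, and then (5), gives $\Psi(U\times\mathcal L)\subset\mathcal V+U_\infty$.

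If $d_G(0,y)<\varepsilon/4$, then $y=\varphi_\gamma(0)$ for some $\gamma$ with $|\gamma|<\varepsilon/4$. Let $u$ be the sum of $\gamma$. Then $(\gamma,-u)\in\mathcal L$ and $y=\Psi(u,(\gamma,-u))$. Thus $\mathcal V+U_\infty$ contains a $d_G$-ball. Lemma 5, applied to the equations of $\mathcal V$, yields
$$O\subset\mathcal V+U_\infty.\tag{6}$$

*Step 3: The topology.* Let $0<\delta<\varepsilon/4$ and $e=\dim\mathcal V$. By Lemma 2, there is $(u_*,\gamma_*)\in U_1\times\mathcal C$ with $\|u_*\|+|\gamma_*|<\delta$ at which $\Psi|_{U_1\times\mathcal C}$ has rank $e$ and whose image $y_*$ is a nonsingular point of $\mathcal V$.

By the inverse function theorem, $\Psi$ maps a small $e$-dimensional affine disc $W$ through $(u_*,\gamma_*)$ diffeomorphically onto a neighbourhood of $y_*$ in $\mathcal V$. By (5), the points $\Psi(u,\gamma)$ with $\|u\|+|\gamma|<\delta$ cover a neighbourhood $Y$ of $y_*$ in $\mathcal V+U_\infty$. Hence $Y\subset O$, and $d_G(0,y)<2\delta$ for $y\in Y$. This proves (i).

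Let $\eta=(\gamma_*,u_*)$. The map $\varphi_\eta$ is norm continuous and sends $0$ to $y_*$. If $x\in O$ and $\|x\|$ is small enough, then $\varphi_\eta(x)$ belongs to $O$ and is close to $y_*$. By (6), it belongs to $Y$. Therefore
$$d_G(0,x)\le d_G(0,\varphi_\eta(x))+d_G(\varphi_\eta(x),x)<4\delta.$$
Since $\delta$ and the base point were arbitrary, and $d_G$ dominates the norm distance, (ii) follows.

*Step 4: Parametrization.* Suppose that $\dim H<\infty$. For $(u,\gamma)\in W$ near $(u_*,\gamma_*)$ and small $u'\in U_\infty$, put
$$\Theta(u,\gamma,u')=\varphi_{\bar\eta}\big(\Psi(u,\gamma)+u'\big)=\varphi_{(\gamma,\,u+u',\,\bar\eta)}(0).$$
The total length of this sequence is less than $2\delta<\varepsilon$. By Proposition 1, both $\Theta$ and $A\circ\Theta$ are regular. So is $P\circ\Theta$, because $P=R(R^*R)^{-1}R^*$ with $Rv=(v,Av)$.

By (2), $\Theta$ is bi-Lipschitz near the chosen parameter, so it is an analytic embedding there. Its image lies in $O$. The image contains a neighbourhood of $0$ in $O$, by the argument of Step 3 and the identity $x=\varphi_{\bar\eta}(\varphi_\eta(x))$. This proves (iii). $\square$

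**Corollary 1.** *If $G$ is a connected Lipschitz coordinate affine graph on $\mathbb R^n$, then the entries of $P$ are real-analytic algebraic functions on $\mathbb R^n$.*

**Proof.** Here each $\Theta$ is a local analytic diffeomorphism, so $P$ is analytic. For an entry $P_{ij}$, the $n+1$ rational functions $\Theta_1,\dots,\Theta_n,P_{ij}\circ\Theta$ of $n$ variables are algebraically dependent. Hence some nonzero polynomial $f$ satisfies $f(x,P_{ij}(x))=0$ on an open set, and therefore on $\mathbb R^n$. $\square$

Example 1 shows that connectedness is needed in Corollary 1.

## 4. Applications

Theorem 1 supplies the limiting argument for which transitivity or Property G is usually assumed.

**Theorem 2.** *Let $G$ be a Lipschitz coordinate affine graph of finite codimension on $H$, let $O$ be a component, and let $T:H\to H$ be $G$-nonexpansive. Then $T|_O$ is norm continuous. If $x_n,q\in O$ and $x_n\rightharpoonup q$, then*
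$$\|Tx_n-Tq\|\le\|x_n-q\|+o(1).\tag{7}$$
*If also $x_n-Tx_n\to0$, then $Tq=q$.*

**Proof.** Continuity follows from (1) and Theorem 1(ii).

Use coordinates at $q$ and write $x_n=(u_n,\zeta_n)$. Then $u_n\rightharpoonup0$, and $\zeta_n\to0$ because $\dim Z<\infty$. On the closed ball of radius $\varepsilon$ in $Z$, define
$$f_n(\zeta)=\zeta_n-A(0,\zeta)u_n.$$
Each $A(0,\zeta)$ has finite rank, so $f_n\to0$ pointwise. The maps $f_n$ have a common Lipschitz constant, so the convergence is uniform. By Brouwer's theorem, $f_n$ has a fixed point $\zeta'_n$ for all large $n$, and $\zeta'_n\to0$.

Put $w_n=(0,\zeta'_n)$. Then $x_n-w_n=(u_n,A(w_n)u_n)$, that is, $w_n\sim x_n$. Thus $w_n\in O$ and $w_n\to q$ in norm. Consequently,
$$\|Tx_n-Tq\|\le\|x_n-w_n\|+\|Tw_n-Tq\|=\|x_n-q\|+o(1).$$
If $x_n-Tx_n\to0$, this gives $\|x_n-Tq\|\le\|x_n-q\|+o(1)$. Weak convergence also gives
$$\|x_n-Tq\|^2=\|x_n-q\|^2+\|q-Tq\|^2+o(1).\tag{8}$$
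Hence $Tq=q$. $\square$

The next statement reduces to Browder's fixed point theorem [17] when $G$ is complete. It does not require any point to be adjacent to its image.

**Corollary 2.** *Let $G$, $O$ and $T$ be as in Theorem 2. If $C\subset O$ is nonempty, bounded, closed and convex, and $T(C)\subset C$, then $T$ has a fixed point in $C$.*

**Proof.** Since $T|_C$ is continuous, the smallest closed convex invariant set containing a given point of $C$ is separable. We may therefore assume that $C$ has a dense sequence. Let $\Pi_n$ be the metric projection onto the convex hull of its first $n$ terms. Brouwer's theorem gives points $x_n=\Pi_nTx_n$. Along a subsequence, $x_n\rightharpoonup q\in C$, and (7) yields
$$\|x_n-Tq\|\le\|Tx_n-Tq\|+\|\Pi_nTq-Tq\|\le\|x_n-q\|+o(1).$$
Now (8) gives $Tq=q$. $\square$

We turn to the algorithm.

---

**Algorithm 1** (The accelerated S-algorithm of [4])

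Choose $y_0,x_1\in H$, $\beta_n\in[a,b]\subset(0,1)$, $\alpha_n\in[0,1]$ with $\alpha_n\to1$, and $\theta_n\ge0$ with $\sum_n\theta_n<\infty$. For $n\ge1$, compute
$$\begin{aligned}z_n&=(1-\beta_n)x_n+\beta_nT_nx_n,\\y_n&=(1-\alpha_n)T_nx_n+\alpha_nT_nz_n,\\x_{n+1}&=y_n+\theta_n(y_n-y_{n-1}).\end{aligned}$$

---

**Theorem 3.** *Let $G$ be a Lipschitz coordinate affine graph of finite codimension on $H$. Let $T$ and $T_n$ be $G$-nonexpansive, let $\{T_n\}$ satisfy the NST-condition (I) with $T$, and let $x^*\in F(T)\subset\bigcap_nF(T_n)$. Suppose that $y_0$ and $x_1$ are adjacent to every point of $\Lambda=F(T)\cap N(x^*)$. Then the sequence $\{x_n\}$ of Algorithm 1 converges weakly to a point of $\Lambda$.*

**Proof.** The estimates follow those of [4]. Fix $p\in\Lambda$. The affine subspace $N(p)$ is invariant under each $T_n$, so it contains all $x_n,y_n,z_n$. Comparing these points with $p$ gives
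$$\begin{aligned}\|y_n-p\|^2&\le(1-\alpha_n)\|x_n-p\|^2+\alpha_n\|z_n-p\|^2\\&\le\|x_n-p\|^2-\alpha_n\beta_n(1-\beta_n)\|x_n-T_nx_n\|^2.\end{aligned}\tag{9}$$
Put $v_n=\|y_n-p\|$. Then $v_{n+1}\le(1+\theta_n)v_n+\theta_nv_{n-1}$, so
$$\max\{v_{n+1},v_n\}\le(1+2\theta_n)\max\{v_n,v_{n-1}\}.$$
Hence $\{y_n\}$ is bounded, and $e_n=\theta_n\|y_n-y_{n-1}\|$ is summable. From
$$\|x_{n+1}-p\|\le v_n+e_n\le\|x_n-p\|+e_n,$$
we see that $\|x_n-p\|$ and $v_n$ converge to the same limit. By (9), $x_n-T_nx_n\to0$, and the NST-condition gives $x_n-Tx_n\to0$.

The iterates and their weak cluster points lie in the closed affine subspace $N(x^*)$, which is contained in one component. By Theorem 2, every weak cluster point belongs to $\Lambda$. Lemma 4 completes the proof. $\square$

**Remark 1.** These proofs use the mappings only on the component $O$ of $x^*$. It is therefore enough to assume the Lipschitz and codimension conditions for the subgraph induced on some closed affine subspace containing $O$. If $G$ is transitive and $N(x^*)$ is closed, one may take $N(x^*)$ itself, with codimension zero. This recovers the weak convergence theorem of [4] for a closed class.

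## 5. Examples and Counterexamples

Example 2 is defined by an equation that is affine in each vertex. The connected graphs of Corollary 1 need not satisfy any such equation. The distribution used below is known in sub-Riemannian geometry [18].

**Example 3.** Let $J_1,\dots,J_8$ be anticommuting orthogonal complex structures on $\mathbb R^{16}$. Identify $\mathbb R^{15}$ with the hyperplane $H=\{x:x_1=1\}$, and put
$$N(x)=H\cap\operatorname{span}\{x,J_1x,\dots,J_8x\}.$$
The inverse of a nonzero operator $c_0I+\sum c_iJ_i$ is a multiple of $c_0I-\sum c_iJ_i$. Hence this graph is symmetric and coordinate affine. The nine spanning vectors are orthogonal, so it is Lipschitz of codimension $7$.

The subspace $D(x)$ is spanned by the projective vector fields $J_ix-(J_ix)_1x$. The operators $J_i$ and $[J_i,J_j]$ span the Lie algebra of $\mathrm{Spin}(9)$, which acts transitively on $S^{15}$. Thus these fields and their brackets span every tangent space of $H$. By Theorem 1(iii), each component is a submanifold tangent to the fields, and hence to their brackets. Every component is therefore open, and the graph is connected.

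A separately affine function on $H\times H$ has the form $\langle Sx,y\rangle$ for a $16\times16$ matrix $S$. If it vanishes on all edges, then $\langle Sx,x\rangle=\langle Sx,J_ix\rangle=0$ for all $x\in\mathbb R^{16}$. So $S$ is skew-symmetric and anticommutes with each $J_i$. By irreducibility, the symmetric operator $S^2$ is scalar. If $S\ne0$, a multiple of $S$ is a ninth anticommuting orthogonal complex structure on $\mathbb R^{16}$, contrary to the Hurwitz–Radon theorem. Hence $S=0$.

Neither of our two assumptions on the graph can be omitted from Theorem 3. The second construction below is inspired by Chen's representation of paths by noncommutative power series [19].

**Theorem 4.** *In each of the following classes there is a coordinate affine graph for which all remaining hypotheses of Theorem 3 can be met while $\{x_n\}$ converges in norm to a point outside $F(T)$:*

*(i) connected graphs on $\mathbb R^2$ with closed edge set;*

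*(ii) Lipschitz graphs with two-dimensional neighbourhoods on an infinite-dimensional separable Hilbert space.*

**Proof.** (i) Join two points of $\mathbb R^2$ when they are linearly dependent. Define
$$S(s,t)=(s,t/2)\quad\text{if }t\ne0,\qquad S(s,0)=0.$$
On each line through $0$, the map $S$ is linear of norm at most $1$. Hence it is $G$-nonexpansive, and $F(S)=\{0\}$. Take $T_n=T=S$, $\alpha_n=1$, $\beta_n=1/2$, $\theta_n=0$ and $y_0=x_1=(1,1)$. Then
$$x_n=\big(1,(3/8)^{n-1}\big)\to(1,0)\notin F(S).$$

(ii) *Step 1: The graph.* Let $\mathcal F$ be the Hilbert space of formal series $f=\sum_wf_ww$ in noncommuting letters $X_1,X_2$, with $\|f\|^2=\sum_wf_w^2/(|w|!)^2<\infty$. For $u=(s,t)$, let $B_u$ be left multiplication by $\ell(u)=sX_1+tX_2$. Since $\|B_u^k\|\le\|u\|^k/k!$, the operator $I-B_u$ is invertible. On $H=\mathbb R^2\oplus\mathcal F$, put
$$(u,f)\sim(u',f')\iff(I-B_u)f'=(I-B_{u'})f.$$
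This graph is coordinate affine, and
$$D(u,f)=\{(v,-(I-B_u)^{-1}B_vf):v\in\mathbb R^2\}.$$
Thus it is Lipschitz with two-dimensional neighbourhoods. Let $p=(0,1)$, and let $O$ be its component.

Call a path *reduced* if consecutive vertices are distinct and no three consecutive vertices are collinear. By Lemma 1, every path can be shortened to a reduced path with the same endpoints.

*Step 2: No reduced path of positive length leads from $p$ to $p$.* Suppose that one does, and let $u_0=0,u_1,\dots,u_k=0$ be its first coordinates. Each neighbourhood projects bijectively onto $\mathbb R^2$. Hence any two or three consecutive vectors $\hat u_j=(1,u_j)\in\mathbb R^3$ are linearly independent. Since the path is closed, we have the identity of formal series
$$g_k\cdots g_1=1,\qquad g_j=\big(1-\ell(u_{j-1})\big)^{-1}\big(1-\ell(u_j)\big).\tag{10}$$

We construct matrices that violate (10). Let $e_0,\dots,e_k$ be a basis of $W=\mathbb R^{k+1}$, and let $R\subset\mathbb R^3\otimes W$ be spanned by
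$$r_j=\hat u_{j-1}\otimes e_j-\hat u_j\otimes e_{j-1},\qquad1\le j\le k.$$
The space $R$ contains no nonzero tensor $\hat u\otimes e$. Indeed, write such a tensor as $\sum c_ir_i$, and let $j$ be the least index with $c_j\neq0$. The coefficient of $e_{j-1}$ shows that $\hat u$ is parallel to $\hat u_j$. The coefficient of $e_j$ is $c_j\hat u_{j-1}-c_{j+1}\hat u_{j+1}$, with the second term absent if $j=k$. This is not a multiple of $\hat u_j$, a contradiction.

Consider the linear maps $\mu:\mathbb R^3\otimes W\to W$ that vanish on $R$. By the preceding paragraph, the determinant of $e\mapsto\mu(\hat u_j\otimes e)$ is a nonzero polynomial in $\mu$ for each $j$. Choose $\mu$ for which all these determinants are nonzero. After composing with an invertible matrix, we may assume that $\mu(\hat u_0\otimes e)=e$. Then
$$\mu((1,s,t)\otimes e)=(I-sK_1-tK_2)e$$
for some matrices $K_1,K_2$.

Substitute $X_i=\lambda K_i$ in (10). The resulting identity holds for small $\lambda$. It is rational in $\lambda$ and all factors are defined at $\lambda=1$, so it holds there too. But at $\lambda=1$, the equation $\mu(r_j)=0$ says that $g_je_{j-1}=e_j$. Hence $e_k=e_0$, which is false.

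*Step 3: A retraction.* Every $x\in O$ is reached from $p$ by exactly one reduced path. Otherwise, take two such paths, remove their common final edges, and follow one by the reverse of the other. If the junction is collinear with its two neighbouring vertices, delete it. The result is a path excluded by Step 2.

Let $\kappa(x)\in N(p)$ be the vertex following $p$ on the reduced path to $x$, and put $\kappa(p)=p$. Then $\kappa$ is the identity on $N(p)$.

Let $x\sim x'$ be distinct points of $O$. Append $x'$ to the reduced path to $x$ and reduce. If that path has at least two edges, or has one edge that is not collinear with $x'$, then its first edge is unchanged and $\kappa(x')=\kappa(x)$. In the remaining cases, $x$ and $x'$ lie on one line through $p$ in $N(p)$.

*Step 4: The mapping.* The map $\iota(v)=(v,1-\ell(v))$ is an affine similarity of $\mathbb R^2$ onto $N(p)$. Define
$$T=\iota\circ S\circ\iota^{-1}\circ\kappa\ \text{ on }O,\qquad T=p\ \text{ on }H\setminus O.$$
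By Step 3 and part (i), $T$ is $G$-nonexpansive and $F(T)=\{p\}$. With the parameters of part (i) and $y_0=x_1=\iota(1,1)$, the iterates converge to $\iota(1,0)\ne p$. $\square$

## 6. Conclusions

For Lipschitz coordinate affine graphs of finite codimension, the affine classes of the transitive theory are replaced by algebraic components. On each component, $G$-nonexpansive mappings are automatically continuous and satisfy the demiclosedness principle. The accelerated S-algorithm therefore converges weakly under the hypotheses of Theorem 3, without transitivity, convexity of the edge set, or Property G.

Theorem 4 shows that the Lipschitz and codimension assumptions cannot simply be removed. In its first example, the dimension of the neighbourhoods jumps at one vertex. We have not determined whether Theorem 1 remains true when $P$ is only continuous.
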